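# The Capacity of Compressed Linear Classification: Nonlinear Features Do Not Remove the Logarithm of the Number of Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many features a linear classifier needs in order to tell apart a large number $m$ of Gaussian classes. Durrant and Kabán showed that a random projection to $O(c^{-2}\log m)$ dimensions suffices for classes of separation $c$.

We prove a converse for every feature map, with no assumption of linearity, continuity, margin or finite precision. For random class means whose separation is below an absolute constant, $\Omega(c^{-2}\log m)$ features are needed to classify even 1% of the queries correctly. In the limit of small error and then small separation, the threshold is $(4+o(1))c^{-2}\log m$, and Fisher's discriminant on projected data attains it. The converse also covers feature maps trained on the classes, provided they are described by $o(m)$ bits. With $O(m\log m)$ bits, a single feature is enough.

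**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology, *Feature evaluation and selection*

**General Terms:** Theory

**Keywords:** Random Projection, Multi-class Classification, Nonlinear Embeddings, Lower Bounds

## 1. INTRODUCTION

Many classifiers work in two stages. A map $\Phi$ reduces the input to $k$ real features, and one linear score per class is then computed from those features. Durrant and Kabán [12] analysed the case where $\Phi$ is a random projection and the scores are those of Fisher's Linear Discriminant (FLD). For $m$ classes in $\mathbb R^d$ with identity covariance and known means at least $c\sqrt d$ apart, their results bound the expected error by $m(1+c^2/4)^{-k/2}$. For small $c$, about $8c^{-2}\log(m/\delta)$ dimensions therefore give error $\delta$. They proposed the required dimension as a measure of how difficult the task is. A logarithmic dependence on $m$ also appears in Dasgupta's work on mixtures [11].

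We ask whether this dimension is a property of the task or only of the method. Nonlinear features could conceivably do far better. One real number can encode the whole input, and linear scores can cut the real line into $m$ cells. Thus neither Fano's inequality nor a count of decision regions excludes $k=1$.

Earlier lower bounds address different requirements. Larsen and Nelson [18] proved the Johnson-Lindenstrauss lemma optimal among nonlinear maps, but their maps must preserve all distances. Work on compressive classification treats linear measurements [21] or binary hyperplane decisions [19]. Logarithmic lower bounds for retrieval embeddings assume a margin in the feature space [4, 23].

Closest to our setting is the probabilistic dimension complexity of Kamath, Montasser and Srebro [17], which allows arbitrary random feature maps and some error. For two classes it is bounded above by the projection argument of Arriaga and Vempala [3]. Closest to our method are the Borsuk-Ulam lower bounds of [10, 14, 16]; see also [5]. Those bounds concern binary problems that must be represented exactly, or approximately under every realisable input distribution. In our problem the input distribution is Gaussian, and the classifier may fail on 99% of it.

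We show that for weakly separated classes no feature map improves on projection by more than a constant factor. For small error and separation, none improves even the leading constant. Training the map does not help until it can store a number of bits proportional to the number of classes. To our knowledge, the logarithmic dependence on $m$ had not been shown necessary for unrestricted features at constant error.

Section 2 states the problem and Section 3 records what FLD achieves. Section 4 proves the converse and examines its hypotheses. Section 5 concludes, and the appendix contains one deferred proof.

## 2. THE FEATURE COMPRESSION PROBLEM

Let $m\ge2$, and draw class means $\mu_1,\dots,\mu_m$ independently from $\mathcal N(0,\sigma^2I_d)$. A query has a uniformly random label $y$ and is drawn as $\mathbf x_q\sim\mathcal N(\mu_y,I_d)$. When $d/\log m\to\infty$, with high probability all pairs of means are at distance $(1+o(1))c\sqrt d$, where $c^2=2\sigma^2$.

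A *feature map* is any Borel function $\Phi:\mathbb R^d\to\mathbb R^k$. A *linear classifier* consists of scores $s_i(x)=\langle w_i,\Phi(x)\rangle+b_i$. For given means, put

$$\operatorname{acc}(\Phi)=\sup_{(w_i,b_i)_{i\le m}}\Pr\big[s_y(\mathbf x_q)>s_j(\mathbf x_q)\text{ for all }j\ne y\big].$$

Each score may depend on all the means. An upper bound on $\operatorname{acc}(\Phi)$ therefore applies to every way of training the scores, with any amount of data. Breaking ties in a fixed order would not change the supremum, since the $b_i$ can be perturbed. Random feature maps independent of the means are covered by conditioning.

Logarithms are natural. The letter $C$ denotes a positive absolute constant, which may change from line to line within proofs.

## 3. FISHER'S DISCRIMINANT AS A BENCHMARK

Let $R$ be a $k\times d$ matrix with orthonormal rows, chosen independently of the means. With known parameters, FLD assigns $R\mathbf x_q$ to the nearest $R\mu_i$. This is maximum likelihood decoding of a random Gaussian code.

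Shannon's bound [22] says that its expected error is at most $\Pr[\iota\le\log m+t]+e^{-t}$ for every $t>0$. Here the information density $\iota$ has mean $\frac k2\log(1+\sigma^2)$ and variance $k\sigma^2/(1+\sigma^2)$. By Chebyshev's inequality, the expected error is at most $\delta$ whenever

$$\log m\le \frac k2\log(1+\sigma^2)-\sigma\sqrt{2k/\delta}-\log(2/\delta).\tag{3.1}$$

For small $\sigma$, projection thus accommodates about $e^{\sigma^2k/2}$ classes.

## 4. RESULTS

### 4.1 Roadmap

The main result is Theorem 4.8, a converse to (3.1) for arbitrary feature maps. Corollary 4.11 restates it as a bound on the number of features.

#### 4.1.1 Structure of proof

We first turn a classifier into a linear test of whether a query and a class mean are correlated. An accurate classifier gives a test whose false positive rate is about $1/m$.

We next condition on an auxiliary Gaussian vector, chosen so that the correlated pair becomes independent and the independent pair becomes correlated. It then suffices to show that a test which often accepts independent pairs cannot almost always reject correlated ones.

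For this we use Gromov's convex partitions to find points of the feature space that lie fairly deep in most of the conditional feature distributions. Sampling arguments place such points inside the halfspaces used by the test.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\gamma$ | Standard Gaussian measure on $\mathbb R^d$ |
| $Q(t)$ | $\Pr[\mathcal N(0,1)>t]$ |
| $P_r$ | Law of two jointly Gaussian standard vectors with cross-covariance $rI_d$ |
| $\rho=\sigma/\sqrt{1+\sigma^2}$ | Correlation between a query and its class mean |
| $k$, $K$ | Dimension of a feature map, and of a test |

### 4.2 Preliminaries: From classification to testing

#### 4.2.1 Reduction to a test of independence

A *$K$-dimensional test* is a set

$$S=\{(x,z)\in\mathbb R^d\times\mathbb R^d: f(x)\in H_z\},\qquad H_z=\{p\in\mathbb R^K:\langle w(z),p\rangle+b(z)>0\},$$

with $f,w,b$ Borel. We count $\emptyset$ and $\mathbb R^K$ as open halfspaces. The best power at level $\varepsilon$ is

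$$\Pi_K(\varepsilon)=\sup\{P_\rho(S): S\text{ is a }K\text{-dimensional test},\ P_0(S)\le\varepsilon\}.$$

The following lemma is proved in the appendix. It removes the dependence of each score on the other classes, at the price of one extra feature.

**Lemma 4.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<\eta<1$ and $\varepsilon=6k^2\log m/(\eta^3m)$. For every $\sigma>0$ and every feature map $\Phi$ into $\mathbb R^k$,*

$$\Pr_\mu\big[\operatorname{acc}(\Phi)>\Pi_{k+1}(\varepsilon)+C_1\eta\big]\le e^{-2\eta^2m}.$$

#### 4.2.2 Exchanging the two hypotheses

**Lemma 4.2.** *For a $K$-dimensional test $S$ and $a\in\mathbb R^d$, let*

$$S_a=\big\{(u,v):\big(\sqrt\rho\,a+\sqrt{1-\rho}\,u,\ \sqrt\rho\,a-\sqrt{1-\rho}\,v\big)\in S\big\}.$$

*Then $S_a$ is a $K$-dimensional test, and $\mathrm E_{a\sim\gamma}P_r(S_a)=P_{\rho-r(1-\rho)}(S)$ for $0\le r\le1$. In particular, if $\rho\le1/2$ and $r=\rho/(1-\rho)$, then*

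$$P_\rho(S)=\mathrm E_aP_0(S_a),\qquad P_0(S)=\mathrm E_aP_r(S_a).\tag{4.1}$$

*Proof.* For fixed $a$, the first displayed vector depends only on $u$ and the second only on $v$. If $(u,v)\sim P_r$ independently of $a\sim\gamma$, the two vectors are standard and jointly Gaussian, with cross-covariance $(\rho-r(1-\rho))I_d$. ∎

### 4.3 Tools from convex geometry and probability

**Lemma 4.3** (Gromov's partition [15], in the form of [2, Theorem 2.1]). *Let $B\subset\mathbb R^d$ be a ball centred at the origin. Let $F$ map the convex bodies in $B$ with nonempty interior to $\mathbb R^q$, continuously in the Hausdorff metric. For every $h>0$, the ball can be partitioned into finitely many convex pieces of equal $\gamma$-measure such that $F$ takes the same value on all pieces, and each piece lies within distance $h$ of an affine subspace of dimension at most $q$.*

For $q\ge d$ the trivial partition suffices.

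**Lemma 4.4** (Continuous centrepoints). *Let $t\mapsto\nu_t$ be a family of probability measures on $\mathbb R^K$, indexed by a metric space and continuous in total variation. There is a continuous map $t\mapsto p(t)$ such that $\nu_t(H)\ge1/(K+2)$ for every closed halfspace $H\ni p(t)$.*

*Proof.* By Rado's centrepoint theorem [20], for each $t$ there is a point $p_t$ with this property for the larger constant $1/(K+1)$. The same point works with constant $1/(K+2)$ on a neighbourhood of $t$. Average these points using a locally finite partition of unity subordinate to the neighbourhoods. A halfspace containing a convex combination contains one of the points combined. ∎

**Lemma 4.5** (Gaussian shifts and concentration).

(i) *If a Borel set has probability at least $Q(t)$ under $\mathcal N(\theta,I)$, then it has probability at least $Q(t+\|\theta-\theta'\|)$ under $\mathcal N(\theta',I)$.*

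(ii) *If $D$ is $\lambda$-Lipschitz and $s\ge0$, then $\gamma\{D>\mathrm E_\gamma D+\lambda s\}\le e^{-s^2/2}$.*

Part (i) follows from the Neyman-Pearson lemma, and part (ii) is in [8, Chapter 5]. We also use the elementary bounds

$$(2\pi)^{-1/2}e^{-(t+1)^2/2}\le Q(t)\le e^{-t^2/2}\qquad(t\ge0).\tag{4.2}$$

**Lemma 4.6** (Gaussians on convex sets). *Let $v$ have law $\gamma$ conditioned on a convex body, and put $\xi=v-\mathrm Ev$. Then $\operatorname{Cov}(\xi)\preceq I$ and $\mathrm Ee^{\langle\theta,\xi\rangle}\le e^{\|\theta\|^2/2}$ for all $\theta$. If $L$ is an orthogonal projection of rank at most $q$ and $0\le s<1$, then*

$$\mathrm Ee^{s\|L\xi\|^2/2}\le(1-s)^{-q/2}.$$

*Proof.* By the Brascamp-Lieb inequality [9], every exponential tilt of this law has covariance at most $I$. These covariances are the Hessians of $\log\mathrm Ee^{\langle\theta,\xi\rangle}$, which gives the first two claims. For the last, take $\theta=\sqrt s\,Lg$ and average over an independent $g\sim\gamma$. ∎

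**Lemma 4.7** (Nets [7]). *Let $K\ge1$ and $n=100(K+1)$. Fix a probability distribution and a class of sets of VC dimension at most $K+1$. With probability at least $1-e^{-n/10}$, an i.i.d. sample of size $n$ meets every set in the class that has probability greater than $1/2$.*

Indeed, the failure bound of [7] is $2\,(2en/(K+1))^{K+1}2^{-n/4}\le e^{-n/10}$. We apply it only to preimages of halfspaces, for which its measurability conditions hold.

### 4.4 Main result: Bound for arbitrary feature maps

**Theorem 4.8.** *There is an absolute constant $C$ such that the following holds for all $d,k\ge1$ and $0<\sigma\le1/3$. Let $\mathcal F$ be a finite family of feature maps $\mathbb R^d\to\mathbb R^k$, fixed before the means are drawn.*

(a) *If $0<\alpha\le1/2$ and*

$$\log m\ge C\big(\sigma^2k\log(1/\alpha)+\log(k/\alpha)\big),$$

*then $\Pr_\mu[\max_{\Phi\in\mathcal F}\operatorname{acc}(\Phi)\ge\alpha]\le|\mathcal F|\,e^{-\alpha^2m/C}$.*

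(b) *If $0<\delta\le1/C$ and*

$$\sqrt{2\log m}\ge\big(\sigma+C\sigma^2+C\sqrt\delta\big)\sqrt k+C\sqrt{\log(k/\delta)},$$

*then $\Pr_\mu[\max_{\Phi\in\mathcal F}\operatorname{acc}(\Phi)\ge1-\delta]\le|\mathcal F|\,e^{-2\delta^2m}$.*

*Proof.* We begin with two lemmas. Fix $0<r\le1/2$ and a Borel map $f:\mathbb R^d\to\mathbb R^K$. When $(u,v)\sim P_r$, the law of $u$ given $v$ is

$$\gamma_v=\mathcal N\big(rv,(1-r^2)I_d\big).$$

Put $\lambda=r/\sqrt{1-r^2}$, so that $\lambda^2\le1/3$. For $p\in\mathbb R^K$ define

$$D_p(v)=\inf\{t\ge0:\gamma_v(f\in H)\ge Q(t)\text{ for every closed halfspace }H\ni p\}.$$

A small value means that $p$ lies deep in the law of $f(u)$ given $v$. By Lemma 4.5(i), $D_p$ is either identically infinite or $\lambda$-Lipschitz. Every halfspace $H\ni p$, open or closed, satisfies

$$\gamma_v(f\in H)\ge Q(D_p(v)).\tag{4.3}$$

**Lemma 4.9** (A common deep point). *Let $A\subset\mathbb R^d$ be Borel with $\gamma(A)\ge\omega>0$. There is a point $p$ that lies in every open or closed halfspace containing $f(A)$ and satisfies*

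$$\mathrm E_\gamma D_p\le T(\omega):=(\lambda+2\lambda^2)\sqrt{K+2}+2\sqrt{\log\frac{2(K+2)}{\omega}}.$$

*Proof.*

**Step 1: Choice of $p$.** Take a centred ball $B$ so large that $\gamma(B^c)\le\omega/2$ and the Wasserstein distance $W_1(\gamma,\gamma(\cdot\mid B))$ is at most $\lambda/2$. For a convex body $V\subset B$ let

$$\nu_V=\int\gamma_v\,d\gamma(v\mid V).$$

This measure depends continuously on $V$ in total variation. Moreover $\nu_V(A)>0$ for all $V$, and $\nu_B(A)\ge\gamma(A)-\gamma(B^c)\ge\omega/2$.

Apply Lemma 4.4 to the laws of $f$ under $\nu_V(\cdot\mid A)$, obtaining points $p(V)$. Then apply Lemma 4.3 with $h=1/2$ and

$$F(V)=\big(p(V),\nu_V(A)\big)\in\mathbb R^{K+1}.$$

All pieces share one point $p$. They also share one value of $\nu_V(A)$, which must equal the average $\nu_B(A)$. Hence every piece $V$ and every closed halfspace $H\ni p$ satisfy

$$\nu_V(A\cap f^{-1}H)\ge\omega':=\frac{\omega}{2(K+2)}.\tag{4.4}$$

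In particular, every closed halfspace containing $p$ meets $f(A)$. This proves the first assertion.

**Step 2: Depth at the barycentre of a piece.** Let $v\sim\gamma(\cdot\mid V)$ have mean $\bar v$. Put $\xi=v-\bar v$, and let $\xi'$ be an independent copy. Since $V$ is within $1/2$ of an affine subspace, $\|\xi\|^2\le\|L\xi\|^2+1$ for an orthogonal projection $L$ of rank at most $K+1$. Lemma 4.6 gives $\mathrm E\|\xi\|\le\sqrt{K+2}$, and also

$$\int\Big(\frac{d\nu_V}{d\gamma_{\bar v}}\Big)^2d\gamma_{\bar v}=\mathrm Ee^{\lambda^2\langle\xi,\xi'\rangle}\le\mathrm Ee^{\lambda^4\|\xi\|^2/2}\le e^{\lambda^4/2}(1-\lambda^4)^{-(K+1)/2}\le e^{\lambda^4(K+2)}.$$

By Cauchy-Schwarz and (4.4), every closed halfspace $H\ni p$ has $\gamma_{\bar v}(f\in H)\ge\omega'^2e^{-\lambda^4(K+2)}$. By (4.2),

$$D_p(\bar v)\le2\sqrt{\log(1/\omega')}+\sqrt2\,\lambda^2\sqrt{K+2}.$$

**Step 3: Averaging.** Since $D_p$ is $\lambda$-Lipschitz, its mean on $V$ is at most $D_p(\bar v)+\lambda\sqrt{K+2}$. Average over the pieces. Replacing $\gamma(\cdot\mid B)$ by $\gamma$ adds at most $\lambda^2/2$, and the total is at most $T(\omega)$. ∎

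Lemma 4.9 does not say that $p$ belongs to $H_v$, which varies with $v$. Nor can we simply choose a new point for each $v$, because that point might be shallow for the very $v$ that selected it. The next lemma resolves this difficulty.

**Lemma 4.10** (Correlation cannot make a large test very small). *Let $S=\{(u,v):f(u)\in H_v\}$ be a $K$-dimensional test.*

(i) *If $P_0(S)\ge\beta>0$, then*

$$\log\frac1{P_r(S)}\le C\Big(r^2K\log\frac2\beta+\log\frac{2K}\beta\Big).$$

(ii) *If $P_0(S)\ge1-\eta$ with $\eta\le1/50$, then*

$$\sqrt{2\log\frac1{P_r(S)}}\le\big(r+Cr^2+C\sqrt\eta\big)\sqrt K+C\sqrt{\log2K}.$$

*Proof.* Let $n=100(K+1)$.

**Part (i).** Define

$$G=\{v:\gamma(f\in H_v)\ge\beta/2\},\qquad t_0=T(\beta/4),\qquad\mathcal P=\{p:\mathrm E_\gamma D_p\le t_0\}.$$

Then $\gamma(G)\ge\beta/2$. By Lemma 4.9, $\mathcal P$ meets every closed halfspace $H$ with $\gamma(f\in H)\ge\beta/4$. For $s>0$ let

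$$E=\{v\in G:\gamma_v(f\in H_v)<Q(t_0+\lambda s)\}.$$

We claim that some $p\in\mathcal P$ satisfies

$$\gamma\{v\in E:p\in H_v\}\ge\frac{(\beta/2)^n}{4(K+1)}\,\gamma(E).\tag{4.5}$$

To see this, draw $u_1,\dots,u_n$ independently from $\gamma$, and let $\Delta$ be the convex hull of the points $f(u_j)$. For fixed $v\in E$, the event $\Delta\subset H_v$ has probability at least $(\beta/2)^n$. Conditionally on it, the $u_j$ are i.i.d. from $\gamma(\cdot\mid f\in H_v)$.

Apply Lemma 4.7 to open halfspaces under this conditional law. With conditional probability at least $1/2$, every closed halfspace $H\supset\Delta$ has $\gamma(f\in H)\ge\beta/4$, and so meets $\mathcal P$. In that case $\Delta$ meets $\overline{\operatorname{conv}}\,\mathcal P$, since otherwise the two sets could be strictly separated.

By Fubini's theorem, there is a fixed $\Delta$ that meets $\overline{\operatorname{conv}}\,\mathcal P$ and satisfies

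$$\gamma\{v\in E:\Delta\subset H_v\}\ge\tfrac12(\beta/2)^n\gamma(E).$$

A point of $\Delta\cap\overline{\operatorname{conv}}\,\mathcal P$ lies in all these $H_v$. They are open, so by Fatou's lemma a nearby point of $\operatorname{conv}\mathcal P$ lies in at least half of them, by measure. That point is a convex combination of $K+1$ points of $\mathcal P$, and any halfspace containing it contains one of those points. This proves (4.5).

If $v\in E$ and $p\in H_v$, then (4.3) gives $D_p(v)>t_0+\lambda s$. By Lemma 4.5(ii), the left side of (4.5) is therefore at most $e^{-s^2/2}$. Taking $s^2=CK\log(2/\beta)$ makes $\gamma(E)\le\beta/4$. Integrating over $G\setminus E$ gives

$$P_r(S)\ge\frac\beta4\,Q(t_0+\lambda s),$$

and (4.2) completes part (i).

**Part (ii).** Now draw $v_1,\dots,v_n$ independently from $\gamma$, and let

$$A=\{u:f(u)\in H_{v_j}\text{ for all }j\}.$$

Jensen's inequality gives $\mathrm E\gamma(A)\ge(1-\eta)^n\ge e^{-2\eta n}$.

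The sets $\{v:p\notin H_v\}$, indexed by $p\in\mathbb R^K$, are preimages of homogeneous halfspaces in $\mathbb R^{K+1}$. Their VC dimension is thus at most $K+1$. By Lemma 4.7, except with probability $e^{-n/10}$,

$$\gamma\{v:p\in H_v\}\ge\tfrac12\quad\text{for every }p\in\textstyle\bigcap_jH_{v_j}.\tag{4.6}$$

Since $e^{-n/10}\le\frac12e^{-2\eta n}$, some sample satisfies both (4.6) and $\gamma(A)\ge\omega:=\frac12e^{-2\eta n}$.

Apply Lemma 4.9 to this $A$. The resulting $p$ lies in every $H_{v_j}$, so (4.6) applies to it. Also, $D_p\le T(\omega)+2\lambda$ outside a set of measure $e^{-2}<1/4$. By (4.3),

$$P_r(S)\ge\tfrac14\,Q\big(T(\omega)+2\lambda\big).$$

Since $\lambda+2\lambda^2\le r+Cr^2$, the claim follows from (4.2). ∎

We return to the theorem. Take $r=\rho/(1-\rho)$. Since $\sigma\le1/3$, we have $r\le1/2$ and $r\le\sigma+\frac32\sigma^2$. Let $S$ be any $K$-dimensional test.

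If $P_\rho(S)\ge\beta$, then by (4.1), $P_0(S_a)\ge\beta/2$ for a set of $a$ of measure at least $\beta/2$. Lemma 4.10(i) and the second identity in (4.1) give

$$\log\frac1{P_0(S)}\le C\Big(\sigma^2K\log\frac2\beta+\log\frac{2K}\beta\Big).\tag{4.7}$$

If $P_\rho(S)\ge1-\eta$ with $\eta\le1/100$, then $P_0(S_a)\ge1-2\eta$ for a set of $a$ of measure at least $1/2$. Lemma 4.10(ii) gives

$$\sqrt{2\log\frac1{P_0(S)}}\le\big(\sigma+C\sigma^2+C\sqrt\eta\big)\sqrt K+C\sqrt{\log2K}.\tag{4.8}$$

By a union bound it suffices to treat a single $\Phi$. Put $K=k+1$.

For (a), use Lemma 4.1 with $\eta=\alpha/(3C_1)$. If $\Pi_K(\varepsilon)\le\alpha/2$, the conclusion follows. Otherwise some test of level $\varepsilon$ has power above $\alpha/2$, and (4.7) gives

$$\log m-\log\log m\le C\big(\sigma^2k\log(1/\alpha)+\log(k/\alpha)\big).$$

The left side is at least $\frac12\log m$. This contradicts the hypothesis once the constant in the theorem is large enough.

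For (b), use Lemma 4.1 with $\eta=\delta$. If $\Pi_K(\varepsilon)\le1-(C_1+2)\delta$, the conclusion follows. Otherwise (4.8) applies with $(C_1+2)\delta$ in place of $\eta$, and gives

$$2\log m\le\Big[\big(\sigma+C\sigma^2+C\sqrt\delta\big)\sqrt k+C\sqrt{\log2k}\Big]^2+2\log\frac{6k^2}{\delta^3}+2\log\log m.$$

This first implies $\log m\le Ck/\delta$, and hence $\log\log m\le C\log(k/\delta)$. Substituting back and taking square roots again contradicts the hypothesis. ∎

#### 4.4.1 Comment: Origins of the method

Lemma 4.9 follows the scheme of Gromov's proof of the waist inequality [15, 2]. There, one equalises the values of a continuous map at the centres of the pieces. Here we equalise centrepoints of conditional feature distributions, so $f$ need only be measurable. The two sampling arguments in Lemma 4.10 are instances of dependent random choice [13].

### 4.5 Bound on the number of features $k$ and discussion

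Let $k^*(m,\delta)$ be the least $k$ for which some feature map has $\mathrm E_\mu\operatorname{acc}(\Phi)\ge1-\delta$.

**Corollary 4.11.** *Fix $0<\sigma\le1/3$ and $0<\delta<1$. Let $m\to\infty$ with $d\ge3\sigma^{-2}\log m$. Then*

$$\max\Big\{\frac1{C\log\frac2{1-\delta}},\ 1-C\sigma-\frac{C\sqrt\delta}\sigma\Big\}-o(1)\ \le\ \frac{\sigma^2k^*(m,\delta)}{2\log m}\ \le\ 1+\sigma^2+o(1).$$

*The upper bound is attained by FLD after a random orthogonal projection. The lower bound persists if $\Phi$ is chosen, with full knowledge of the means, from a fixed family of $e^{o(m)}$ maps.*

*Proof.* The upper bound follows from (3.1), since $\sigma^2/\log(1+\sigma^2)\le1+\sigma^2$. For the lower bound we may therefore assume $k=O(\log m)$.

Suppose the expected accuracy is at least $1-\delta$. Then the accuracy is at least $\alpha=(1-\delta)/2$ with probability at least $\alpha$. It is also at least $1-2\delta$ with probability at least $1/2$. The probability bounds in Theorem 4.8 tend to zero when $\log|\mathcal F|=o(m)$, so its conditions on $m$ must fail for large $m$.

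Part (a) gives the first term of the maximum. Part (b), with $2\delta$ in place of $\delta$, gives the second. If $\delta$ is too large for part (b), the second term is negative for a suitable $C$. ∎

In terms of the separation $c=\sqrt2\,\sigma$, the threshold is about $4c^{-2}\log m$ when $\delta\ll c^2\ll1$. The dimension given in [12] is thus asymptotically within a factor of two of what any feature map can achieve. This supports its interpretation there as a measure of the task.

The statement about families applies to trained representations. Consider a network of any fixed architecture whose layers below the final linear layer are specified by $o(m)$ bits. On this problem, its last hidden layer must have width $\Omega(\sigma^{-2}\log m)$, however it is trained. The same holds for the query encoder in inner-product retrieval among $m$ random items, even when the item embeddings are optimised without restriction.

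Inequalities (4.7) and (4.8) can also be read as bounds for testing against independence. Ahlswede and Csiszár [1] studied that problem when one party sends a limited number of bits. Here the party sends $K$ exact real numbers, and the other must apply a linear threshold. As the miss probability tends to zero, the best false positive exponent per coordinate is $\rho^2/2$ to first order in $\rho$.

### 4.6 Two limits of the theorem

#### 4.6.1 Feature maps that memorise the classes

The allowance of $o(m)$ bits cannot be raised to $O(m\log m)$. Let $\sigma\le1/3$ and $n=\lceil14\sigma^{-2}\log(m/\delta)\rceil\le d$. Store the signs of the first $n$ coordinates of each mean, using $mn$ bits in total. Let $\Phi(x)\in\{1,\dots,m\}$ index the stored vector with the largest inner product with $(x_1,\dots,x_n)$. The scores $s_i=2i\Phi-i^2$ then select class $\Phi(x)$.

For the true class, this inner product has mean $\sigma n\sqrt{2/\pi}$. For every other class it has mean zero. Each is sub-Gaussian with variance proxy $(1+\sigma^2)n$. Comparing each with half of the true-class mean bounds the expected error by $me^{-\sigma^2n/14}\le\delta$, with $k=1$.

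#### 4.6.2 Well separated classes

Projection is not optimal at all separations. Let $n=\lceil\log_2(2m/\delta)\rceil\le d$ and $\sigma=n/\delta$. Let $\Phi(x)$ be the integer whose binary digits record the signs of $x_1,\dots,x_n$. This map does not depend on the means. Use the scores $s_i=2\Phi(\mu_i)\Phi-\Phi(\mu_i)^2$.

Noise changes any one sign with probability at most $1/(\pi\sigma)$. Another mean has the same signs as the true mean with probability at most $m2^{-n}$. The expected error is therefore at most $\delta$, again with $k=1$. In contrast, Fano's inequality shows that a linear map independent of the means requires

$$\frac k2\log(1+\sigma^2)\ge(1-\delta)\log m-\log2.$$

For fixed $\delta$, this means $k=\Omega(\log m/\log\log m)$.

For fixed $\sigma>1/3$ our method gives a weaker bound than Theorem 4.8. One application of Lemmas 4.2 and 4.10(i) multiplies $1-\rho$ by any chosen factor in $(1,3/2]$, and multiplies $\log(2/P_\rho(S))$ by at most $CK$. After $j=\lceil\log_{3/2}(1/(1-\rho))\rceil$ applications the correlation is zero. By Lemma 4.1, any fixed positive accuracy then requires $k=\Omega((\log m)^{1/j})$.

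## 5. CONCLUSIONS

For many weakly separated Gaussian classes, a linear classifier needs $\Theta(c^{-2}\log m)$ features at every fixed error level, however those features are computed. At small error and separation, projection followed by FLD has the optimal leading constant. A feature map can escape these bounds only by storing $\Omega(m)$ bits about the classes.

Three questions remain open. The first is whether $\Omega(\log m)$ features are necessary for every fixed $\sigma$. The second is whether the sharp constant holds at every error level; we prove it only for $\delta\ll\sigma^2$. The third is whether the exact capacity per feature at fixed $\sigma$ is $\frac12\log(1+\sigma^2)$, the value attained by projection. For $\sigma\le1/3$, our bounds determine it up to a factor $1+O(\sigma)$.

## 7. APPENDIX

*Proof (of Lemma 4.1).* If $\varepsilon\ge1$, then $\Pi_{k+1}(\varepsilon)=1$ and there is nothing to prove. Otherwise $k\le m$ and $1/\eta\le m$. Put

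$$\ell=\Big\lfloor\frac{\eta^2m}{k^2\log m}\Big\rfloor\ge1,\qquad\varepsilon_1=\frac1{\eta\ell},$$

so that $3\varepsilon_1\le\varepsilon$ and $\ell/m\le2\eta$. Let $\nu=\mathcal N(0,(1+\sigma^2)I_d)$.

For $\theta=(w'_t,b'_t)_{t\le\ell}\in\mathbb R^{\ell(k+1)}$, append one feature to $\Phi$:

$$\tau_\theta(x)=\max_{t\le\ell}\big(\langle w'_t,\Phi(x)\rangle+b'_t\big),\qquad f_\theta=(\Phi,\tau_\theta).$$

**Step 1: Finite approximations.** For an open halfspace $H\subset\mathbb R^{k+1}$, the set $f_\theta^{-1}H$ is the preimage under $\Phi$ of a union or an intersection of $\ell$ halfspaces. As $\theta$ and $H$ vary, these sets have VC dimension $O(\ell k\log2\ell)$ [7].

Partition $\mathbb R^d$ into countably many cubes of diameter $\eta$. Within one cube, the laws $\mathcal N(\mu,I)$ differ by at most $\eta$ in total variation. The Vapnik-Chervonenkis uniform convergence theorem now provides fixed multisets, each of size at most $m^C$, with the following properties.

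- A multiset $X_0$ has empirical frequencies within $\varepsilon_1$ of $\nu$ on every set $f_\theta^{-1}H$.
- For each $\mu$, a multiset $X(\mu)$ has empirical frequencies within $2\eta$ of $\mathcal N(\mu,I)$ on every such set. It depends only on the cube containing $\mu$.

Call $H$ *admissible* for $\theta$ if $f_\theta^{-1}H$ contains at most a fraction $2\varepsilon_1$ of $X_0$. Let $g_\theta(\mu)$ be the largest fraction of $X(\mu)$ contained in $f_\theta^{-1}H$ for an admissible $H$.

For fixed $\theta$, choose a maximising halfspace for each cube. Rescale queries by $1/\sqrt{1+\sigma^2}$ and means by $1/\sigma$. This gives a $(k+1)$-dimensional test with level at most $3\varepsilon_1$ and power at least $\mathrm Eg_\theta(\mu)-2\eta$. Hence

$$\mathrm Eg_\theta(\mu)\le\Pi_{k+1}(\varepsilon)+2\eta\quad\text{for every }\theta.\tag{7.1}$$

**Step 2: Every classifier yields a value of $\theta$.** Fix the means and scores $s_1,\dots,s_m$. Draw $i,j_1,\dots,j_\ell$ independently and uniformly from $\{1,\dots,m\}$. For each $x$, exchangeability gives

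$$\Pr\big[s_i(x)>\max_ts_{j_t}(x)\big]\le\frac1{\ell+1}.$$

We can therefore fix $j_1,\dots,j_\ell$ so that the sets $A_i=\{s_i>\max_ts_{j_t}\}$ have average $\nu$-measure at most $1/\ell$. Let $\theta$ list the parameters of these $\ell$ scores. Then $A_i=f_\theta^{-1}H_i$ for an open halfspace $H_i$.

For all but $\eta m$ indices $i$, we have $\nu(A_i)\le\varepsilon_1$, so $H_i$ is admissible. For $i\notin\{j_1,\dots,j_\ell\}$, the set $A_i$ contains every query at which $s_i$ is strictly largest. It follows that

$$\operatorname{acc}(\Phi)\le U+3\eta+\frac\ell m,\qquad U:=\sup_\theta\frac1m\sum_{i=1}^mg_\theta(\mu_i).\tag{7.2}$$

The variable $U$ depends only on the cubes containing the means, so it is measurable.

**Step 3: Counting.** Fix $\mu_1,\dots,\mu_m$. Form the matrix with rows $(1,\Phi(x),\tau_\theta(x))$, where $x$ ranges over $X_0,X(\mu_1),\dots,X(\mu_m)$. It has $M\le m^C$ rows and $k+2$ columns.

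The signs of its minors determine the sign vectors of its column space, because a chirotope determines its oriented matroid [6, Section 3.5]. They therefore determine which subsets of the points $f_\theta(x)$ are cut out by open halfspaces. In turn, this determines the vector $(g_\theta(\mu_i))_{i\le m}$.

Minors avoiding the last column do not depend on $\theta$. Every other minor is a fixed linear combination of at most $k+2$ values $\tau_\theta(x)$. Each such value equals one of $\ell$ linear forms in $\theta$, and the signs of at most $M\ell^2$ differences determine which. All the minor signs are thus determined by the signs of at most

$$N=M\ell^2+\big(2(M+1)\ell\big)^{k+2}\le m^{Ck}$$

linear forms in $\ell(k+1)$ variables. These forms have at most $(2N+1)^{\ell(k+1)}$ sign patterns. The number of distinct vectors $(g_\theta(\mu_i))_{i\le m}$ is consequently at most

$$\exp(C\ell k^2\log m)\le\exp(C\eta^2m).$$

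**Step 4: Concentration.** Symmetrisation and the maximal inequality for finitely many sub-Gaussian variables [8] now give

$$\mathrm EU\le\sup_\theta\mathrm Eg_\theta(\mu)+C\eta.$$

Changing one mean changes $U$ by at most $1/m$. The bounded differences inequality [8] gives $\Pr[U>\mathrm EU+\eta]\le e^{-2\eta^2m}$. Combining this with (7.1) and (7.2) proves the lemma. ∎
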